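# A NECESSARY AND SUFFICIENT CONDITION FOR STRONGLY CONSISTENT DETECTION VIA UNIONS OF SHRINKING BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Devroye–Wise rule calls a new measurement, with distribution $\nu$, abnormal if it is farther than $\rho_n$ from each of $n$ independent observations with distribution $\mu$. We treat two problems about this rule. The first is to decide when its conditional probability of error tends to zero with probability one. We give a series test that is necessary and sufficient for all $\mu$ and $\nu$ on any separable metric space and for all deterministic positive radii tending to zero. In $\mathbb R^d$ the test identifies the pairs $(\mu,\nu)$ for which $\rho_n\to0$ and $n\rho_n^d\to\infty$ imply strong consistency. The second problem concerns the probability of a large error. We find its exponential rate, at all but countably many error levels, for these radii in $\mathbb R^d$ and for a data-dependent radius in any separable metric space. No rule that is consistent under the Devroye–Wise absolute continuity condition has a better rate at those levels.

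## 1. Introduction.

Suppose that a machine has been monitored while it was working properly, and that one further reading must be classified as normal or abnormal. The past readings $X_1,\dots,X_n$ are independent, with an unknown Borel probability measure $\mu$ on a separable metric space $\mathcal X$. The new reading is independent of them and has probability measure $\nu$. It is abnormal if it falls outside the support $S$ of $\mu$. Devroye and Wise [7] proposed to replace $S$ by

$$S_n=\bigcup_{i=1}^n B(X_i,\rho_n),\tag{1}$$

where $B(x,r)$ is the closed ball with center $x$ and radius $r$. The conditional probability of error is then $L_n=\nu(S\,\Delta\,S_n)$. The rule is *consistent* if $L_n\to0$ in probability, and *strongly consistent* if $L_n\to0$ with probability one (wp1).

Let $\sigma$ denote the restriction of $\nu$ to $S$. The main theorem of [7] gives consistency in $\mathbb R^d$ when $\sigma\ll\mu$,

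$$\rho_n>0,\qquad \rho_n\to0,\tag{2}$$

and

$$n\rho_n^d\to\infty.\tag{3}$$

Strong consistency is obtained there if in addition $\sum\exp(-an\rho_n^d)<\infty$ for all $a>0$. An example in [7] shows that absolute continuity cannot simply be dropped.

Rates of convergence under regularity assumptions have since been found for (1) and related estimates (Cuevas and Fraiman [6], Baíllo, Cuevas and Justel [2], Biau, Cadre and Pelletier [4]). When $\nu=\mu$, the error is the missing mass in a metric space. Its mean, concentration and estimation are studied by Berend and Kontorovich [3], Maurer [12], and Chatterjee, Diaconis and Holmes [5]. When $\nu$ is a point mass, strong consistency is decided by the Robbins–Siegmund criterion, in the form due to Klass [10].

Koivusalo, Liao and Persson [11] on the circle, and Hu, Li and Wang [9] in metric spaces, use criteria of this last type to study the points that belong to $S_n$ for all large $n$. This pointwise approach gives a sufficient condition for strong consistency, but not a necessary one. For $\mu=\nu$ uniform on $[0,1]$ and $2n\rho_n=c\log\log n$, it requires $c>1$, although $n\rho_n\to\infty$ is enough.

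Our first problem is to characterize strong consistency under (2) alone. Theorem 1 in § 2 does so with no assumption on the dimension, on $\mu$, or on $\nu$. In § 3 we deduce the exact replacement for absolute continuity under (2) and (3). For example, if $\mu$ is uniform on a cube, it suffices that $\sup_x\nu(B(x,r))=O(1/\log\log(1/r))$ as $r\to0$. In § 4 two counterexamples separate consistency from strong consistency for measures without atoms.

Our second problem is to find how fast $P\{L_n>\varepsilon\}$ decreases, and whether another rule could do better. We answer this on the exponential scale in § 5.

## 2. Strong consistency for arbitrary distributions.

Let $\mathcal F_n$ be the σ-field generated by $X_1,\dots,X_n$, and let

$$V(n,r)=\mathcal X\setminus\bigcup_{i\le n}B(X_i,r),\qquad V(0,r)=\mathcal X.$$

By separability, $\mu(S)=1$. Hence wp1

$$0\le L_n-\sigma(V(n,\rho_n))\le\nu\{x:0<\operatorname{dist}(x,S)\le\rho_n\},\tag{4}$$

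and the right side tends to zero under (2). The mean of $\sigma(V(n,\rho_n))$ is $\int[1-\mu(B(x,\rho_n))]^n\sigma(dx)$. Thus, under (2), the rule is consistent if and only if

$$n\mu(B(x,\rho_n))\to\infty\quad\text{in }\sigma\text{-measure}.\tag{5}$$

Strong consistency depends on how much of $\mu$ must be removed in order to destroy (5). Let $\tau$ be a Borel measure of total mass at most one, and let $0<\varepsilon\le1$. Call a Borel set $H$ *admissible* for $(\tau,n,r,\varepsilon)$ if

$$\tau\{x:n\mu(B(x,r)\setminus H)\le1/\varepsilon\}\ge\varepsilon.\tag{6}$$

We call the set in braces the set *exposed* by $H$. Put

$$\Gamma_\tau(n,r,\varepsilon)=\inf\{n\mu(H):H\text{ is admissible}\},\qquad\inf\emptyset=\infty.$$

It follows at once from the definition that

$$\Gamma_\tau(m,s,\varepsilon/c)\le c\,\Gamma_\tau(n,r,\varepsilon)\quad\text{if }c\ge1,\ m\le cn,\ s\le r.\tag{7}$$

Finally, let $\rho_n^*=\min_{m\le n}\rho_m$ and $\Gamma_n(\varepsilon)=\Gamma_\sigma(n,\rho_n^*,\varepsilon)$.

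**THEOREM 1.** *Let $\mu$ and $\nu$ be arbitrary Borel probability measures on a separable metric space, and let the numbers $\rho_n$ satisfy (2). Then $L_n\to0$ wp1 if and only if*

$$\sum_{n=1}^\infty\frac{1+\Gamma_n(\varepsilon)}{n}\,e^{-\Gamma_n(\varepsilon)}<\infty\quad\text{for every }\varepsilon\in(0,1].\tag{8}$$

*Terms with $\Gamma_n(\varepsilon)=\infty$ are taken to be zero.*

The proof uses three lemmas. The first two bound the uncovered mass from above and below. The third shows that, in the absence of atoms, a constant factor in the exponent can be absorbed by changing $\varepsilon$.

**LEMMA 1.** $P\{\tau(V(n,r))\ge5\varepsilon\}\le\exp(-\Gamma_\tau(n,r,\varepsilon)/3)$.

*Proof.* Put $\gamma=\Gamma_\tau(n,r,\varepsilon)$. We may assume that $\tau(\mathcal X)\ge5\varepsilon$. Then $\mathcal X$ is admissible, so $\gamma\le n$. For a Borel set $A$, let $h_A(y)=(\gamma/4)\,\tau(A\cap B(y,r))$. We claim that

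$$n\int\min(1,h_A)\,d\mu\ge\gamma\quad\text{whenever }\tau(A)\ge5\varepsilon.\tag{9}$$

With $H=\{h_A>1\}$, Fubini's theorem shows that the left side equals

$$n\mu(H)+\frac\gamma4\int_A n\mu(B(x,r)\setminus H)\,\tau(dx).$$

If $H$ is admissible, the first term is at least $\gamma$. If it is not, the integrand exceeds $1/\varepsilon$ on a subset of $A$ of measure at least $4\varepsilon$, so the second term is at least $\gamma$. This proves (9).

Let $Z_i=\min(1,h_{V(i-1,r)}(X_i))$ and $z_i=E\{Z_i\mid\mathcal F_{i-1}\}$. The sets $V(i-1,r)\cap B(X_i,r)$ are disjoint, so $\sum Z_i\le\gamma/4$. With $\kappa=1-1/e$ we have $e^{-u}\le1-\kappa u$ on $[0,1]$. Successive conditioning therefore gives

$$E\exp\Big[\sum_{i=1}^n(\kappa z_i-Z_i)\Big]\le1.$$

If $\tau(V(n,r))\ge5\varepsilon$, then (9) applies to every $V(i-1,r)$ with $i\le n$, and so $z_i\ge\gamma/n$. The exponent is then at least $(\kappa-1/4)\gamma\ge\gamma/3$. Markov's inequality completes the proof. Q.E.D.

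**LEMMA 2.** *Suppose that $n\ge8/\varepsilon$, $\mu(H)\le1/2$, and $n\mu(B(x,r)\setminus H)\le2/\varepsilon$ for all $x$ in a Borel set $A$. With $b=\frac12e^{-8/\varepsilon}$,*

$$P\{\tau(A\cap V(n,r))\ge b\,\tau(A)\}\ge b\,e^{-2n\mu(H)}.$$

*Proof.* We may assume that $\tau(A)>0$. We use $1-u\ge e^{-2u}$ on $[0,1/2]$. The sample avoids $H$ with probability at least $e^{-2n\mu(H)}$. Given this event, each $x\in A$ lies in $V(n,r)$ with probability at least $(1-4/(n\varepsilon))^n\ge2b$. Thus the $[0,1]$-valued variable $\tau(A\cap V(n,r))/\tau(A)$ has conditional mean at least $2b$. It is therefore at least $b$ with conditional probability at least $b$. Q.E.D.

**LEMMA 3.** *Suppose that $\tau$ has no atoms. For every $\varepsilon\in(0,1]$ and every positive integer $K$ there exist $\eta\in(0,\varepsilon]$ and $r_0>0$ such that*

$$\Gamma_\tau(n,r,\eta)\le\Gamma_\tau(n,r,\varepsilon)/K\quad\text{for all }n\text{ and all }r\le r_0.$$

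*Proof.* Partition $\mathcal X$ into finitely many Borel sets, say $m$, each of $\tau$-measure at most $\varepsilon/(2K)$. Approximate them from within by closed sets. From each closed set, remove the points within $3r_0$ of the union of the others. The mass so removed tends to zero with $r_0$. We thus obtain sets $C_1,\dots,C_m$ at mutual distances at least $3r_0$, each of measure at most $\varepsilon/(2K)$, whose union omits measure at most $\varepsilon/4$. Put $\eta=\varepsilon/(4m)$.

Let $r\le r_0$, let $H$ be admissible for $(\tau,n,r,\varepsilon)$, and let $A$ be the set it exposes. Those sets $A\cap C_j$ that have measure at least $\eta$ have total measure at least $\varepsilon/2$. Hence there are at least $K$ of them. The sets

$$H_j=\{y\in H:\operatorname{dist}(y,C_j)\le r\}$$

are disjoint, so one of these indices satisfies $\mu(H_j)\le\mu(H)/K$. For $x\in C_j$ we have $B(x,r)\setminus H_j=B(x,r)\setminus H$. Hence $H_j$ is admissible for $(\tau,n,r,\eta)$. Q.E.D.

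*Proof of Theorem 1.* We have $\rho_n^*=\rho_{m(n)}$, where $m(n)\le n$ and $m(n)\to\infty$. Also,

$$V(n,\rho_n)\subset V(n,\rho_n^*)\subset V(m(n),\rho_{m(n)}).$$

By (4), we may therefore assume that $\rho_n$ is nonincreasing.

Write $g(t)=(1+t)e^{-t}$. This function decreases on $[0,\infty]$, and $e^{-t}\le g(t)\le2e^{-t/2}$. Write $\sigma$ as the sum of a measure $\tau$ without atoms and countably many point masses. By dominated convergence, $L_n\to0$ wp1 if and only if both of the following hold wp1: $\tau(V(n,\rho_n))\to0$, and each atom of $\sigma$ lies in $V(n,\rho_n)$ only finitely often.

Steps 1 and 2 show that the first requirement is equivalent to

$$\sum_n n^{-1}g(\Gamma_\tau(n,\rho_n,\varepsilon))<\infty\quad\text{for every }\varepsilon\in(0,1].\tag{10}$$

*Step 1: (10) is sufficient.* For $2^k\le n<2^{k+1}$, the set $V(n,\rho_n)$ is contained in $W_k=V(2^k,\rho_{2^{k+1}})$. Given $\varepsilon$, take $\eta$ from Lemma 3 with $K=12$. For large $k$ and every $n\in[2^{k+1},2^{k+2})$, Lemma 1 and (7) give

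$$P\{\tau(W_k)\ge5\varepsilon\}\le\exp[-4\Gamma_\tau(2^k,\rho_{2^{k+1}},\eta)]\le g(\Gamma_\tau(n,\rho_n,\eta/4)).$$

The sum of $1/n$ over a dyadic block lies between $1/2$ and $1$. So (10) makes the left side summable in $k$, and the Borel–Cantelli lemma applies.

*Step 2: (10) is necessary.* Suppose that the series diverges for some $\varepsilon$. Take $\eta$ from Lemma 3, applied to $\varepsilon/2$ with $K=12$. For large $k$ and $2^{k-1}\le n<2^k$, (7) gives

$$\tfrac12\Gamma_\tau(n,\rho_n,\varepsilon)\ge\tfrac14\Gamma_\tau(2^k,\rho_{2^k},\varepsilon/2)\ge3\Gamma_\tau(2^k,\rho_{2^k},\eta).$$

Hence $\sum e^{-3c_k}=\infty$, where $c_k=1+\Gamma_\tau(2^k,\rho_{2^k},\eta)$. The sum still diverges when restricted to $J=\{k:c_k\le k\}$.

We next select $J'\subset J$ such that

$$\sum_{k\in J'}e^{-2c_k}=\infty,\qquad |k-j|\ge\max(c_j,c_k)\quad\text{for distinct }j,k\in J'.\tag{11}$$

If $c_k$ is bounded on an infinite subset of $J$, a sparse subsequence of that subset will do. Otherwise, list $J$ in order of nondecreasing $c_k$, and keep $k$ unless some previously kept $j$ satisfies $|k-j|<c_k$. The kept indices have the required separation. Every $k\in J$ satisfies $e^{-3c_k}\le e^{-2c_j}e^{-|k-j|}$ for some kept $j$, possibly $k$ itself. Since $\sum_{l\in\mathbb Z}e^{-|l|}<\infty$, (11) follows.

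Let $j<k$ be consecutive members of $J'$, and put $m=2^j$ and $n=2^k$. After discarding finitely many indices, we have $m\ge8/\eta$. Choose $H$ admissible for $(\tau,n,\rho_n,\eta)$ with $n\mu(H)\le c_k$, and let $A$ be the set it exposes. Then

$$\mu(H)\le k2^{-k}\le\tfrac12,\qquad m\mu(H)\le c_k2^{-c_k}\le1.$$

In particular, $m\mu(B(x,\rho_n))\le2/\eta$ on $A$. Put $b=\frac12e^{-8/\eta}$. By Lemma 2, with the empty set in place of $H$, the event

$$G_k=\{\tau(A\cap V(m,\rho_n))\ge b\eta\}\in\mathcal F_m$$

has probability at least $b$.

Now condition on $\mathcal F_m$, and apply Lemma 2 to $H$, the set $A\cap V(m,\rho_n)$, and the remaining observations. There are fewer than $n$ of these, which can only enlarge the uncovered set. We obtain

$$P\{\tau(V(n,\rho_n))\ge b^2\eta\mid\mathcal F_m\}\ge b\,e^{-2c_k}I_{G_k}.\tag{12}$$

Consider the weighted averages of the indicators $I_{G_k}$, with weights $e^{-2c_k}$, over initial segments of $J'$. They lie in $[0,1]$ and have means at least $b$. By Fatou's lemma, their upper limit is positive with positive probability. On that event the right sides of (12) have infinite sum, by (11). Lévy's conditional Borel–Cantelli lemma shows that, with positive probability, $\tau(V(n,\rho_n))\ge b^2\eta$ infinitely often.

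*Step 3: one atom.* Let $x$ be an atom of $\sigma$. Put $p_n=p_n(x)=\mu(B(x,\rho_n))$ and $D_n=\{x\in V(n,\rho_n)\}$. We show that $P\{D_n\text{ i.o.}\}=0$ if and only if

$$\sum_n n^{-1}g(np_n(x))<\infty.\tag{13}$$

Under (13), $\liminf P(D_n)=0$, so wp1 infinitely many of the $D_n$ fail. Moreover, $P(D_n\setminus D_{n+1})\le p_ne^{-np_n}$ is summable. Together these facts show that wp1 only finitely many $D_n$ occur.

For the converse we use the theorem of Klass [10]: if $\xi_i$ are independent and identically distributed, $b_n$ is nondecreasing, $q_n=P\{\xi_1>b_n\}\to0$, and $(1-q_n)^n\to0$, then

$$P\Big\{\max_{i\le n}\xi_i\le b_n\text{ i.o.}\Big\}=1\quad\text{if and only if}\quad\sum q_ne^{-nq_n}=\infty.$$

By the quantile transformation of $\operatorname{dist}(x,X_i)$, the events $D_n$ have the same joint law as these events, with uniform $\xi_i$ and $b_n=1-p_n$. Suppose that $P\{D_n\text{ i.o.}\}=0$. If $p_n$ has a positive limit, (13) is clear. Otherwise $p_n\to0$ and $(1-p_n)^n\to0$, so $np_n\to\infty$. Klass's theorem gives $\sum p_ne^{-np_n}<\infty$, and (13) follows.

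*Step 4: combination.* It remains to show that (8) is equivalent to (10) together with (13) for every atom. We have $\Gamma_\sigma\le\Gamma_\tau$. Taking $H=B(x,\rho_n)$ shows that $\Gamma_n(\sigma\{x\})\le np_n(x)$. Thus (8) implies both conditions.

Conversely, given $\varepsilon$, choose a finite set $F$ of atoms such that the other atoms have total mass less than $\varepsilon/2$. If $H$ is admissible for $(\sigma,n,\rho_n,\varepsilon)$, the set it exposes either meets $F$ or has $\tau$-measure at least $\varepsilon/2$. Therefore

$$\Gamma_n(\varepsilon)\ge\min\Big\{\Gamma_\tau(n,\rho_n,\varepsilon/2),\ \min_{x\in F}\,(np_n(x)-1/\varepsilon)_+\Big\}.$$

Since $g((t-1/\varepsilon)_+)\le e^{1/\varepsilon}g(t)$, condition (8) follows. Q.E.D.

## 3. Detection in Euclidean space.

Now let $\mathcal X=\mathbb R^d$, with any norm. We determine the pairs $(\mu,\nu)$ for which (2) and (3) are enough. Write $A^r=\{y:\operatorname{dist}(y,A)\le r\}$, and put

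$$\beta(r,\varepsilon)=\inf\{\mu(A^r):A\text{ Borel},\ \sigma(A)\ge\varepsilon\}.$$

**THEOREM 2.** *Let $\mu$ and $\nu$ be arbitrary Borel probability measures on $\mathbb R^d$.*

(a) *The rule is consistent for every sequence satisfying (2) and (3) if and only if*

$$\lim_{a\downarrow0}\ \limsup_{r\downarrow0}\ \sigma\{x:\mu(B(x,r))<ar^d\}=0.\tag{14}$$

(b) *It is strongly consistent for every such sequence if and only if (14) holds and, for every $\varepsilon\in(0,1]$, there is a finite $C>0$ with*

$$\int_0^1\exp\Big[-C\,\frac{\beta(r,\varepsilon)}{r^d}\Big]\frac{dr}r<\infty.\tag{15}$$

*Proof.* (a) Conditions (2), (3) and (14) imply (5). If (14) fails, there are $\varepsilon>0$ and numbers $1\ge s_j\downarrow0$ such that $\sigma\{x:\mu(B(x,s_j))<s_j^d/j\}\ge\varepsilon$. Put $\rho_n=s_j$ at $n=n_j=\lceil j/s_j^d\rceil$, and $\rho_n=n^{-1/(2d)}$ elsewhere. Then (2) and (3) hold. But $n_j\mu(B(x,s_j))\le2$ on a set of $\sigma$-measure at least $\varepsilon$, so (5) fails.

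(b) Put $r_k=2^{-k/d}$ and $b_k(\varepsilon)=2^k\beta(r_k,\varepsilon)$. On $[r_{k+1},r_k]$ we have

$$b_{k+1}(\varepsilon)/2\le\beta(r,\varepsilon)/r^d\le2b_k(\varepsilon).$$

So (15) holds for some $C$ if and only if

$$\sum_k e^{-Cb_k(\varepsilon)}<\infty\quad\text{for some }C.\tag{16}$$

Assume (14), and (16) for every $\varepsilon$. If $\rho_n$ satisfies (2) and (3), so does $\rho_n^*$, because $n(\rho_n^*)^d\ge m(n)\rho_{m(n)}^d$. We may thus take $\rho_n$ nonincreasing.

Let $H$ be admissible for $(\sigma,n,\rho_n,\varepsilon)$. Let $A$ consist of the exposed points $x$ with $n\mu(B(x,\rho_n))\ge2/\varepsilon$. By (5), $\sigma(A)\ge\varepsilon/2$ for large $n$, uniformly in $H$. For $x\in A$,

$$\mu(B(x,\rho_n))\le2\mu(B(x,\rho_n)\cap H).$$

Choose a maximal subset $\{x_j\}$ of $A$ with mutual distances greater than $\rho_n/2$. The balls $B(x_j,\rho_n)$ cover $A^{\rho_n/2}$. A comparison of volumes shows that no point belongs to more than $5^d$ of them. Hence $\mu(A^{\rho_n/2})\le2\cdot5^d\mu(H)$, and so for large $n$

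$$\Gamma_n(\varepsilon)\ge\frac{n\,\beta(\rho_n/2,\varepsilon/2)}{2\cdot5^d}.$$

Take $C$ from (16) for $\varepsilon/2$, and a positive integer $l$ with $2^l\ge4\cdot5^dC$. For large $k$ and $2^{k+l}\le n<2^{k+l+1}$, condition (3) gives $\rho_n/2\ge r_k$. Hence $\Gamma_n(\varepsilon)\ge2Cb_k(\varepsilon/2)$ on this block. Since $g(t)\le2e^{-t/2}$, condition (8) holds.

Conversely, (14) is necessary by (a). Suppose that (16) fails for some $\varepsilon$. Choose nondecreasing positive integers $l_k\to\infty$ so slowly that

$$\sum_k\exp[-2^{l_k+1}b_k(\varepsilon)]=\infty.$$

Put $\rho_n=r_k$ for $2^{k+l_k}\le n<2^{k+1+l_{k+1}}$, and $\rho_n=1$ for the finitely many remaining $n$. This sequence is nonincreasing and satisfies (2) and (3). The set $A^{\rho_n}$ is admissible whenever $\sigma(A)\ge\varepsilon$. Hence

$$\Gamma_n(\varepsilon)\le n\beta(r_k,\varepsilon)\le2^{l_k+1}b_k(\varepsilon)\quad\text{for }2^{k+l_k}\le n<2^{k+l_k+1},$$

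and (8) fails. Q.E.D.

**COROLLARY 1.** *If $\sigma\ll\mu$ on $\mathbb R^d$, then (2) and (3) imply that $L_n\to0$ wp1.*

*Proof.* Cover $B(0,M)$ by at most $(1+4M/r)^d$ balls of radius $r/2$. Any of them that meets the set in (14) has $\mu$-measure less than $ar^d$. That set therefore has $\mu$-measure at most $a(r+4M)^d+\mu(B(0,M)^c)$, and absolute continuity gives (14). Absolute continuity also bounds $\beta(r,\varepsilon)$ away from zero uniformly in $r$, which gives (15). Q.E.D.

Thus the additional summability condition of [7] is not needed. This special case could also be derived by applying the missing mass inequalities of McAllester and Ortiz [13] to a partition into cubes. The next corollary covers singular measures $\nu$ as well.

**COROLLARY 2.** *Suppose that $ar^d\le\mu(B(x,r))\le a'r^d$ for all $x\in S\subset\mathbb R^d$ and $0<r\le1$, where $a,a'>0$. Let $N(r,\varepsilon)$ be the least number of balls of radius $r$, centered in $S$, whose union has $\sigma$-measure at least $\varepsilon$ (infinite if there are none). The rule is strongly consistent for every sequence satisfying (2) and (3) if and only if*

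$$\liminf_{r\downarrow0}\frac{N(r,\varepsilon)}{\log\log(1/r)}>0\quad\text{for every }\varepsilon\in(0,1].\tag{17}$$

*Proof.* Condition (14) is immediate. For $r\le1/2$,

$$a(r/2)^dN(r,\varepsilon)\le\beta(r,\varepsilon)\le a'(2r)^dN(r,\varepsilon).$$

For the upper bound, take $A$ to be an optimal union of balls. For the lower bound, let $\sigma(A)\ge\varepsilon$. A maximal subset of $A\cap S$ with mutual distances greater than $r$ has at least $N(r,\varepsilon)$ points. The balls of radius $r/2$ about them are disjoint and lie in $A^r$.

So (16) says that $\sum_k e^{-CN(r_k,\varepsilon)}<\infty$ for some $C$. The terms are nonincreasing, so convergence forces them to be $o(1/k)$. The condition is therefore equivalent to $\liminf N(r_k,\varepsilon)/\log k>0$. By monotonicity in $r$, this is (17). Q.E.D.

In particular, (17) holds if $\sup_x\nu(B(x,r))=O(1/\log\log(1/r))$.

## 4. Two counterexamples.

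We first show that (17) cannot be replaced by the absence of atoms. Let $\mu$ be uniform on $[0,1]$. Let $\nu$ be the law of $\sum_j\xi_j2^{-a_j}$, where $a_j=2^{3^j}$ and the $\xi_j$ are independent and uniform on $\{0,1\}$. This measure has no atoms. At $r=2^{-a_j}$ we have $N(r,1)\le2^j$, while $\log\log(1/r)$ is of order $3^j$. The rule is therefore consistent for all sequences satisfying (2) and (3), but for some of them it is not strongly consistent.

On a compact metric space the two notions can differ even when $\nu=\mu$. We use rare observations that cover large sets, a device employed at a single scale by Maurer [12, § 2.3].

Put $t_j=4^{-j}$, $N_1=1$ and $m_j=j2^{j+1}N_j$. Choose $N_{j+1}$ to be a multiple of $8N_j$ so large that

$$\sum_{n=m_j}^{N_{j+1}}\frac1n\ge e^{jN_j}.$$

Form a tree with $N_j$ vertices at height $t_j$, each joined to $N_{j+1}/N_j$ children, and with one more edge from the root up to height $1$. Each edge is a segment whose length is the difference of the heights of its endpoints. The completion $\mathcal X$ in the path metric is compact. We call its points of height zero *ends*.

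Let $\mu=\nu$ give mass $1/2$ to the ends, divided equally at each branching. For each $j\ge1$, let it spread mass $2^{-j-1}$ uniformly over the points with height in $[t_j,3t_j/2]$. Put $\rho_n=1$ for $n<m_1$, and

$$\rho_n=t_j\Big(1+\frac{u_n}2\Big),\qquad u_n=\frac{m_j}{\min(n,N_{j+1})},\qquad m_j\le n<m_{j+1}.$$

These radii are nonincreasing and tend to zero. Let $H_n$ be the set of points with height in $[t_j,\rho_n]$, so that $\mu(H_n)=u_n2^{-j-1}$.

For an end $x$ we have $n\mu(B(x,\rho_n))\ge n\mu(H_n)/N_j\ge j$. For any other fixed $x\in S$, the measure of $B(x,\rho_n)$ is at least a constant times $4^{-j}$, while $n\ge8^{j-1}$. So (5) holds, and the rule is consistent.

The points of height less than $t_j$ form $N_{j+1}$ components of equal mass. An end $x$ is at distance at least $2t_j-3t_j/8>\rho_n$ from the part of $S$ in any other component. Hence $\mu(B(x,\rho_n)\setminus H_n)\le1/N_{j+1}$. For $m_j\le n\le N_{j+1}$, it follows that

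$$\Gamma_n(1/2)\le n\mu(H_n)=jN_j.$$

Each $j$ thus contributes at least $1$ to the series (8), and the rule is not strongly consistent.

## 5. A large deviation problem.

For $\varepsilon>0$, define

$$\alpha(\varepsilon)=\inf\{\mu(A):A\text{ Borel},\ \sigma(A)>\varepsilon\},$$

with $\alpha(\varepsilon)=1$ if there is no such set. This function is nondecreasing, and it is positive everywhere when $\sigma\ll\mu$.

In a general space we choose the radius from the data. Let

$$T_n(r)=\#\{i\le n:X_i\in V(i-1,r)\},\qquad J_n=\max\{j\in\{1,\dots,n\}:T_n(1/j)\le n/j\}.$$

The statistic $T_n$, and its use in a martingale bound for the missing mass, come from Maurer [12, § 2.2]. Nets of the sample are also used to select a scale by Hanneke, Kontorovich, Sabato and Weiss [8].

**THEOREM 3.** *Assume either that* (a) *$\mathcal X=\mathbb R^d$ and (2) and (3) hold, or that* (b) *$\mathcal X$ is any separable metric space and $\rho_n=1/J_n$. Then, for all $\mu$, $\nu$ and $\varepsilon>0$,*

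$$\limsup_{n\to\infty}P\{L_n>\varepsilon\}^{1/n}\le1-\alpha(\varepsilon-).$$

*Proof.* Fix $\varepsilon'\in(0,\varepsilon)$ and $t,\delta\in(0,1)$, and put $a=\alpha(\varepsilon')$. For fixed $r$, successive conditioning shows that

$$t^{T_n(r)}\prod_{i=1}^n\big[1-(1-t)\mu(V(i-1,r))\big]^{-1}$$

has mean one. If $\sigma(V(n,r))>\varepsilon'$, then every $\mu(V(i-1,r))$ in the product is at least $a$. Therefore

$$P\{\sigma(V(n,r))>\varepsilon',\ T_n(r)\le\delta n\}\le t^{-\delta n}(1-a+at)^n.\tag{18}$$

The points counted by $T_n(r)$ have mutual distances greater than $r$. So if a Borel set $K$ is covered by at most $\delta n/2$ balls of radius $r/2$, then

$$P\{T_n(r)>\delta n\}\le P\big\{\#\{i\le n:X_i\notin K\}>\delta n/2\big\}\le2^n\mu(K^c)^{\delta n/2}.\tag{19}$$

In case (a), take $K=B(0,M)$, which is covered by $o(n)$ balls of radius $\rho_n/2$. Since $M$ is arbitrary, $P\{T_n(\rho_n)>\delta n\}^{1/n}\to0$. Together with (4) and (18), this gives

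$$\limsup P\{L_n>\varepsilon\}^{1/n}\le t^{-\delta}(1-a+at).\tag{20}$$

In case (b), fix an integer $j\ge1/\delta$ such that $\nu\{x:0<\operatorname{dist}(x,S)\le1/j\}\le\varepsilon-\varepsilon'$. By separability, finite unions of balls of radius $1/(2j)$ have $\mu$-measure arbitrarily close to one. For $n\ge j$, the event $\{J_n<j\}$ implies $T_n(1/j)>n/j$. Hence (19), with $1/j$ in place of $\delta$, gives $P\{J_n<j\}^{1/n}\to0$. If $J_n=i\ge j$ and $L_n>\varepsilon$, then wp1 the event in (18) occurs with $r=1/i$. Summing over at most $n$ values of $i$ gives (20) again.

Finally let $\delta\downarrow0$, then $t\downarrow0$, and then $\varepsilon'\uparrow\varepsilon$. Q.E.D.

For the converse, a *rule* is any sequence of sets $\hat S_n$ whose indicators are jointly measurable in $x$ and $X_1,\dots,X_n$. The proof is a change of measure in the manner of Bahadur [1].

**THEOREM 4.** *Let $\hat S_n$ be a rule on a separable metric space that is consistent for every pair $(\mu,\nu)$ with $\sigma\ll\mu$. Then, for all $\mu$, $\nu$ and $\varepsilon>0$,*

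$$\liminf_{n\to\infty}P\{\nu(S\,\Delta\,\hat S_n)>\varepsilon\}^{1/n}\ge1-\alpha(\varepsilon).$$

*Proof.* We may assume that $\alpha(\varepsilon)<1$. Let $\alpha(\varepsilon)<a<1$. By outer regularity there are a Borel set $A\subset S$ and an open set $U\supset A$ with $\nu(A)>\varepsilon$ and $\mu(U)<a$. Put $\mu'=\mu(\cdot\mid U^c)$ and $\nu'=\nu(\cdot\mid A)$.

The support of $\mu'$ has $\nu'$-measure zero, so the rule is consistent for $(\mu',\nu')$. Under sampling from $\mu'$, the event $\{\nu(A\setminus\hat S_n)>\varepsilon\}$ therefore has probability tending to one. Since $\mu\ge(1-a)\mu'$, its probability under sampling from $\mu$ is at least $(1-a)^n(1-o(1))$. This event implies $\nu(S\,\Delta\,\hat S_n)>\varepsilon$. Let $a\downarrow\alpha(\varepsilon)$. Q.E.D.

**COROLLARY 3.** *Both rules of Theorem 3 are strongly consistent whenever $\sigma\ll\mu$. For every pair $(\mu,\nu)$ and every continuity point $\varepsilon$ of $\alpha$, they satisfy*

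$$\lim_{n\to\infty}P\{L_n>\varepsilon\}^{1/n}=1-\alpha(\varepsilon),$$

*and no rule of the kind considered in Theorem 4 has a smaller lower limit.*

*Proof.* The first assertion follows from Theorem 3 and the Borel–Cantelli lemma. Theorem 4 then applies to both rules. Q.E.D.

For example, if $\nu=\mu$ has no atoms and $0<\varepsilon<1$, the false alarm probability of either rule exceeds $\varepsilon$ with probability $(1-\varepsilon)^{n+o(n)}$.
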